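# Extended Bayesian information criterion in the Cox model: the critical model size for continuous and discrete features

Claude

*Autonomous unpublished manuscript*

**Abstract** The extended Bayesian information criterion (EBIC) is known to be selection consistent in the Cox model when the true model is fixed and the competing models have bounded size. We determine how large the competing models may be. We consider $p=n^{\kappa+o(1)}$ time-independent sub-Gaussian features, $\kappa>1$, of which $n^{\theta+o(1)}$, $\theta<1/2$, are relevant, with signals above a constant multiple of $(\ln p/n)^{1/2}$. Either the standardized linear combinations of the features have bounded densities, or the features form independent, well-conditioned blocks of bounded size and may be discrete. Under regularity conditions on the hazard and the censoring, the EBIC with $(2\kappa-1)/(2\kappa-2\theta)<\gamma\le1$ is consistent when the largest model size, as a fraction of the expected number of failures, has a limit below $1-2(\kappa-1)/\{1+2\gamma(\kappa-1)\}$. If $p^{1-o(1)}$ features are i.i.d. noise, the EBIC fails above this fraction, and also for $\gamma<(2\kappa-1)/(2\kappa-2\theta)$.

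**Keywords** Variable selection · Cox model · Extended Bayesian information criterion · Selection consistency · Spurious fit

## 1 Introduction

Genetic studies of survival record thousands of features on a few hundred patients. A model selection criterion has to separate the few features that affect the hazard from the many combinations that fit the observed failures by chance. The number of relevant features is unknown, so the criterion should remain reliable when models much larger than the true one are compared.

The EBIC of Chen and Chen (2008) adds to the BIC a term, weighted by $\gamma$, that counts the models of a given size. Its consistency in linear and generalized linear models was studied by Chen and Chen (2012), Luo and Chen (2013) and Barber and Drton (2015). Wider classes of criteria were treated by Kim et al. (2012) and Kim and Jeon (2016). For generalized linear models with $p_0$ relevant features, Lee et al. (2024) proved Bayesian selection consistency under $p_0^3\ln p=o(n)$.

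For the Cox model, the closest work is Luo et al. (2015). They proved consistency for $\gamma>1-1/(2\kappa)$ when $p$ is of order $n^\kappa$, the true coefficients are fixed, and the competing models have at most $K=Cp_0$ features. Ni and Cai (2018) studied tuning by an information criterion with a diverging number of parameters, and Hong et al. (2019) used the EBIC to stop forward regression. We know of no published result on the largest admissible $K$ in the Cox model.

In this paper we find it. Under the conditions of Sect. 2, $K$ can be an explicit positive fraction of the number of failures. In the presence of enough noise features, neither this fraction nor the lower bound on $\gamma$ can be improved. For $\gamma\le1$ the critical fraction is the same for continuous features and for discrete features in independent blocks. We also let $p_0$ grow like $n^\theta$ for any $\theta<1/2$ and let the signals decrease to the order $(\ln p/n)^{1/2}$. Our conditions are placed directly on the distribution of the data. They require time-independent covariates and are not nested with those of Luo et al. (2015).

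The main difficulty is that $K\ln p/n\to\infty$ at the critical size, so a quadratic approximation of the partial likelihood is no longer adequate. We evaluate the best spurious fit in this range directly. Fan and Zhou (2016) studied the corresponding quantity for small subsets in other regression models. Chardon et al. (2026) bounded the logistic likelihood ratio up to universal constants, whereas exact leading constants are needed here.

Section 2 contains the theorems and Sect. 3 evaluates the threshold in two examples. The assumptions are discussed in Appendix A, and the proofs are in Appendix B.

## 2 Selection consistency of the EBIC over large models

We first describe the model and the conditions. We then give a deviation inequality for the partial likelihood ratio (Theorem 1), the size of the best spurious fit (Theorem 2), and the region of selection consistency (Theorem 3).

The survival time $T$ has hazard $h_0(t)\exp(z^\top\beta_0)$ given $z\in\mathbb R^p$, and $H_0(t)=\int_0^th_0$. The censoring time $T^{\rm c}\le1$ is independent of $T$ given $z$. We observe $n$ independent copies of $(X,\delta,z)$, where $X=\min(T,T^{\rm c})$ and $\delta=I(T\le T^{\rm c})$. Their distribution may depend on $n$. Put $\pi_n=P(\delta=1)$ and $Y_i(t)=I(X_i\ge t)$. The log partial likelihood is
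$$
\ell_n(\beta)=\sum_{i=1}^n\delta_i\Big\{z_i^\top\beta-\ln\sum_{j=1}^nY_j(X_i)e^{z_j^\top\beta}\Big\}.
$$
For $s\subset\{1,\dots,p\}$, let $\mathbb R^s$ be the space of vectors supported in $s$, and let $\ell_n^*(s)=\sup_{\beta\in\mathbb R^s}\ell_n(\beta)$. Then
$$
{\rm EBIC}_\gamma(s)=-2\ell_n^*(s)+|s|\ln n+2\gamma\ln\binom p{|s|}.
$$
The customary range is $0\le\gamma\le1$, but we allow any $\gamma\ge0$. Let $s_0$ be the support of $\beta_0$ and $p_0=|s_0|\ge1$. Write $\|v\|^2={\rm var}(z^\top v)$. Below, $L\ge1$ is a constant.

**Assumption A0** $\ln p/\ln n\to\kappa\in(1,\infty]$, $\ \ln p_0/\ln n\to\theta\in[0,1/2)$, and $p_0\ln p=o(n)$.

**Assumption A1**

A1.1. $Ez=0$, ${\rm cov}(z)$ is nonsingular, and $E\exp\{(z^\top v)^2/L^2\}\le2$ whenever $\|v\|=1$.

A1.2. $\|\beta_0\|\le L$, $\ 1/L\le H_0(1)\le L$, and $P(T^{\rm c}=1\mid z)\ge1/L$.

**Assumption A2($M$)** If $|s|\le Mp_0$ and $\beta\in\mathbb R^s$, then $n\|\beta-\beta_0\|^2\ge M|s_0\setminus s|\ln p$.

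The next assumption is used only for large models, and one of its two alternatives suffices.

**Assumption A3**

A3.1. Whenever $\|v\|=1$, the variable $z^\top v$ has a density bounded by $L$.

A3.2. The features can be partitioned into independent blocks of size at most $L$, and the eigenvalues of ${\rm cov}(z)$ lie in $[1/L,L]$.

The last assumption is used only for the converse results.

**Assumption A4** There are $p^{1-o(1)}$ features outside $s_0$ that are i.i.d. and jointly independent of $(T,T^{\rm c},(z_j)_{j\in s_0})$. Their common law has variance one and does not depend on $n$.

**Theorem 1** (Large deviation of the partial likelihood ratio) *Assume A1, and let $0<\varepsilon<1$ and $n\ge16$. There are $c_*,C_*>0$, depending only on $L$ and $\varepsilon$, with the following property. If $V\subset\mathbb R^p$ is a nonrandom subspace of dimension $k\ge1$ and $C_*k\ln\ln n\le x\le c_*n$, then with probability at least $1-e^{-x}$,*
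$$
\ell_n(\beta_0+v)-\ell_n(\beta_0)\le(1+\varepsilon)x-c_*n\min(\|v\|^2,1)\quad\text{for all }v\in V.
$$

Let $\Lambda_k=\max_{|s|\le k}\ell_n^*(s)-\ell_n(\beta_0)$.

**Theorem 2** (The best spurious fit) *Assume A0 with $\kappa<\infty$, and A1. Fix $0<a<1/\kappa$ and $\varepsilon>0$.*

(i) *Suppose that A3.1 holds, or that A3.2 holds and $a<1/(2\kappa-1)$. With probability tending to one,*
$$
\Lambda_k\le\Big(\frac{\kappa-1}{1-a}+\varepsilon\Big)k\ln n\quad\text{for all }k\text{ with }\ \frac n{(\ln n)^2}\le k\le an\pi_n .
$$

(ii) *Suppose that A4 holds and $k=\lfloor an\pi_n\rfloor$. With probability tending to one,*
$$
\Lambda_k\ge\Big(\frac{\kappa-1}{1-a}-\varepsilon\Big)k\ln n .
$$

Here $\ln\binom pk\sim(\kappa-1)k\ln n$. When both parts apply, the best fit therefore exceeds the logarithm of the number of models by the factor $1/(1-a)$. The EBIC makes no allowance for this factor, and this is what limits the model size.

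Let $p_0<K\le p$ and $K/(n\pi_n)\to\alpha\in[0,\infty]$. Define
$$
\gamma_1=\frac{2\kappa-1}{2(\kappa-\theta)},\qquad
\gamma_2(\alpha)=\frac1{1-\min(\alpha,1/\kappa)}-\frac1{2(\kappa-1)},\qquad
\gamma^*=\max\{\gamma_1,\gamma_2(\alpha)\}.
$$
For $\kappa=\infty$, all three are defined to be 1.

**Theorem 3** (Selection consistency of the EBIC) *Assume A0 and A1.*

(i) *Let $\gamma>\gamma^*$, and suppose that one of the following holds:*

- (a) $K\ln p=o(n)$;
- (b) $\kappa<\infty$ *and A3.1;*
- (c) $\kappa<\infty$, *A3.2, and* $\alpha<1/(2\kappa-1)$.

*There is a constant $M=M(L,\kappa,\theta,\alpha,\gamma)$ such that, under A2($M$),*
$$
P\Big(\min_{s\ne s_0,\ |s|\le K}{\rm EBIC}_\gamma(s)\le{\rm EBIC}_\gamma(s_0)\Big)\to0 .
$$

(ii) *Let $0\le\gamma<\gamma^*$ and $\kappa<\infty$. Under A4,*
$$
P\Big(\min_{|s|\le K}{\rm EBIC}_\gamma(s)<{\rm EBIC}_\gamma(s_0)\Big)\to1 .
$$

Since $\gamma_2(1/(2\kappa-1))=1$, the restriction on $\alpha$ in (c) is automatic when $\gamma^*<\gamma\le1$. Solving $\gamma_2(\alpha)=\gamma$ gives the following.

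**Corollary 1** (The critical model size) *Assume A0 with $\kappa<\infty$, and A1. For $\gamma_1<\gamma\le1$, let*
$$
\alpha^*=1-\frac{2(\kappa-1)}{1+2\gamma(\kappa-1)}>0 .
$$
*If $\alpha<\alpha^*$, the EBIC is selection consistent under A2($M$) with $M$ sufficiently large and either alternative of A3. If $\alpha>\alpha^*$ and A4 holds, the probability that it selects $s_0$ tends to zero.*

For fixed $p_0$, the value $\gamma_1=1-1/(2\kappa)$ is the bound of Luo et al. (2015). Under our conditions their whole range of $\gamma$ remains valid for $K=\lfloor n\pi_n/(2\kappa^2-2\kappa+1)\rfloor$, in place of $K=Cp_0$. Part (i) also applies to any data-dependent list of models of size at most $K$ that contains $s_0$ with probability tending to one. Part (ii) concerns exhaustive search.

## 3 Numerical illustration

Table 1 evaluates $\alpha^*$ in the two settings of Luo et al. (2015), with $\kappa=\ln p/\ln n$. The lymphoma data have 138 failures, so the last two rows correspond to about 46 and 61 genes. These are values of a limiting formula, not simulation results. The error terms in our proofs decay only logarithmically, so the values are rough guides at such sample sizes.

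**Table 1** The critical model size as a fraction of the number of failures

| Setting | $\kappa$ | $\gamma$ | $\alpha^*$ |
|---|---|---|---|
| Simulation design | 1.25 | 0.8 | 0.643 |
| Simulation design | 1.25 | 1 | 0.667 |
| Lymphoma data ($n=240$, $p=7399$) | 1.626 | 0.7 | 0.333 |
| Lymphoma data | 1.626 | 1 | 0.444 |

## Appendix A: remarks on the assumptions

*Remark on assumption A0.* For finite $\kappa$, the condition $\theta<1/2$ is exactly the condition $\gamma_1<1$. In case (a) of Theorem 3, $p$ may grow faster than every power of $n$.

*Remark on assumption A1.* Gaussian features with any nonsingular covariance matrix satisfy A1.1. Condition A1.1 of Luo et al. (2015) requires an exponential moment of $\exp(z^\top\beta_0)$, which a nondegenerate Gaussian predictor does not have. We make no assumption on the observed information matrix.

*Remark on assumption A2.* This is an identifiability margin of the kind used for linear regression by Guo et al. (2020). Suppose that the principal submatrices of ${\rm cov}(z)$ of order at most $(M+1)p_0$ have eigenvalues at least $\lambda$. Then A2($M$) holds if $\lambda\min_{j\in s_0}\beta_{0j}^2\ge M\ln p/n$.

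*Remark on assumptions A3 and A4.* A3.1 holds for all nonsingular Gaussian designs. A3.2 covers genotypes in small independent linkage blocks. The noise law in A4 may be discrete. Under A3.2 alone, we do not prove consistency for $\alpha\ge1/(2\kappa-1)$; by Theorem 3(ii) and under A4, $\alpha>1/(2\kappa-1)$ would require $\gamma>1$.

## Appendix B: proofs of the main results

The constants $c,C>0$ do not depend on $n$ and may change from line to line. We write "w.h.p." for "with probability tending to one", and $|\cdot|$ for the Euclidean norm of a vector. Let $N=\sum_i\delta_i$ and
$$
w_i(v,t)=\frac{Y_i(t)e^{z_i^\top(\beta_0+v)}}{\sum_jY_j(t)e^{z_j^\top(\beta_0+v)}},\qquad
f(v)=\ell_n(\beta_0+v)-\ell_n(\beta_0)=\sum_{i:\delta_i=1}\ln\frac{w_i(v,X_i)}{w_i(0,X_i)} .
$$
The function $f$ is concave, $f(0)=0$, and $|f(v)-f(v')|\le2n\max_i|z_i^\top(v-v')|$.

We begin with some consequences of A1. If $\|v\|=1$, then $\xi=z^\top v$ has mean zero, variance one and bounded fourth moment. Hölder's inequality gives $E\xi_+=E\xi_-\ge c$, and the Paley–Zygmund inequality gives $P(\pm\xi\ge c_1)\ge2c_1$ for some $c_1\in(0,1)$. Choose $C$ with $P(|z^\top\beta_0|>C)\le c_1$. By A1.2, for each sign,
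$$
P(\pm z^\top v\ge c_1\|v\|,\ |z^\top\beta_0|\le C,\ X=1)\ge c. \tag{1}
$$
Let $\mu_l(v,t)=E\{Y(t)e^{z^\top\beta_0}(z^\top v)^l\}$ for $l=0,1,2$. Then $\mu_0(t)\ge c$ and $\pi_n=\int_0^1\mu_0\,dH_0\ge c$. Define the information matrix $\mathcal I$ by
$$
v^\top\mathcal Iv=\int_0^1\min_{y\in\mathbb R}E\{Y(t)e^{z^\top\beta_0}(z^\top v-y)^2\}\,dH_0(t).
$$
By (1) and A1,
$$
c\|v\|^2\le v^\top\mathcal Iv\le C\|v\|^2. \tag{2}
$$

Put $\tau_n=(\ln n)^{2/3}$. The event $\mathcal E_0=\{\max_i|z_i^\top\beta_0|\le\tau_n,\ |N-n\pi_n|\le n^{2/3}\}$ holds w.h.p. On it, the $j$th failure contributes between $\ln(N-j+1)-2\tau_n$ and $\ln n+2\tau_n$ to $-\ell_n(\beta_0)$. Hence
$$
\ell_n(\beta_0)=-(1+o(1))\,n\pi_n\ln n\quad\text{on }\mathcal E_0. \tag{3}
$$

Finally, let $V$ be a subspace of dimension $k\le x$. A union bound over $i$ and a $1/2$-net of the unit sphere of $V$, of size at most $5^k$, gives
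$$
P\big(\max_i(z_i^\top v)^2>20L^2(x+\ln n)\|v\|^2\text{ for some }v\in V\big)\le e^{-2x}. \tag{4}
$$

The first lemma concerns a single parameter value. Part (ii) adapts the Hellinger method for likelihood ratios (see Wong and Shen 1995) to the partial likelihood. Let $Q(\beta)=\sup_yP(y\le z^\top\beta<y+1)$.

**Lemma 1** *Under A1, the following hold uniformly in $v$.*

(i) $Ee^{f(v)}\le1$.

(ii) $Ee^{f(v)/2}\le3\exp\{-c_2n\min(\|v\|^2,1)\}$, *where $c_2=c_2(L)\in(0,1]$.*

(iii) *If $Q(\beta_0+v)\le q$ and $1/n\le q\le1$, then $P(f(v)\ge-n,\ \mathcal E_0)\le q^{n\pi_n}e^{o(n\ln n)}$.*

*Proof* Condition on the covariates. For bounded positive predictable processes $g_i$, the variable
$$
\prod_{i:\delta_i=1}g_i(X_i)\ \exp\Big\{\int_0^1\sum_i(1-g_i)Y_ie^{z_i^\top\beta_0}\,dH_0\Big\}
$$
is the terminal value of a nonnegative local martingale, namely a Doléans exponential. Its mean is thus at most one. If $g_i=w_i(v,\cdot)/w_i(0,\cdot)$ on the risk set, the integrand vanishes. This proves (i).

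Now take $g_i=\{w_i(v,\cdot)/w_i(0,\cdot)\}^{1/2}$. Since $\sum_i(g_i^2-1)Y_ie^{z_i^\top\beta_0}=0$, the integrand equals $\frac12\sum_i(1-g_i)^2Y_ie^{z_i^\top\beta_0}$. Outside an event of probability at most $2e^{-cn}$, each of the two events in (1) occurs for at least $cn$ individuals.

On the risk set, $\ln g_i(t)=z_i^\top v/2+y_t$, with $y_t$ free of $i$. Whatever the sign of $y_t$, one of the two groups has $|\ln g_i(t)|\ge c_1\|v\|/2$. The integral is therefore at least $cn\min(\|v\|^2,1)$. By (i) and the Cauchy–Schwarz inequality, the exceptional event contributes at most $(2e^{-cn})^{1/2}$ to $Ee^{f(v)/2}$. This proves (ii).

For (iii), let $\eta=z^\top(\beta_0+v)$ and define the label
$$
h(y)=\big\lfloor q^{-1}P(\eta<\lfloor y\rfloor)\big\rfloor\in\{0,\dots,n\}.
$$
The function $h$ is nondecreasing. Since each unit interval has probability at most $q$, we have $h(y')-h(y)\le y'-y+1$ for $y'\ge y$, and each value of $h(\eta)$ has probability at most $2q$.

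List the failures in time order, with predictors $\eta_{(j)}$ and labels $h_j=h(\eta_{(j)})$. Let $m_j=\max_{l\ge j}h_l$. On the event in (iii), (3) gives
$$
\sum_j(m_j-h_j)\le N+\sum_j\big(\max_{l\ge j}\eta_{(l)}-\eta_{(j)}\big)\le N-\ell_n(\beta_0+v)\le2n\ln n .
$$
There are at most $4^n$ nonincreasing sequences $(m_j)$. There are at most $\binom{\lceil2n\ln n\rceil+n}{n}=e^{O(n\ln\ln n)}$ sequences $(m_j-h_j)$. Hence only $e^{o(n\ln n)}$ label sequences are possible.

Given all the $(X_i,\delta_i)$, the $z_i$ are independent. For a failure at time $t$, the conditional law of $z_i$ has density at most $e^{z^\top\beta_0}/\mu_0(t)$ with respect to the law of $z$. A prescribed label, together with $z_i^\top\beta_0\le\tau_n$, thus has conditional probability at most $Ce^{\tau_n}q$. Multiplying over the $N$ failures and summing over the label sequences proves (iii). □

The next lemma passes from single points to maxima by local averaging, a device familiar from PAC-Bayesian analysis (Catoni 2007). Within a subspace $V$, write $B_r=\{v\in V:\|v\|\le r\}$.

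**Lemma 2** *Let $\dim V=k$, and let $\mathcal E$ be an event on which $\max_i(z_i^\top v)^2\le bk\|v\|^2$ for all $v\in V$. For every nonrandom compact $A\subset V$, $r>0$ and $x\in\mathbb R$,*
$$
P\big(\max_Af\ge x,\ \mathcal E\big)\le4\,\frac{{\rm vol}(A+B_r)}{{\rm vol}(B_r)}\ \sup_{v\in A+B_r}P\big(f(v)\ge x-2nbr^2,\ \mathcal E\big).
$$

*Proof* Fix data in $\mathcal E$ and $v^*\in A$ with $f(v^*)\ge x$. Let $u$ be uniform on $B_r$. The even moments of a coordinate of a uniform point in the $k$-dimensional unit ball are at most those of $N(0,1/k)$. Hence $E_ue^{z_j^\top u}\le e^{br^2/2}$.

By concavity, $D(u)=f(v^*)+\nabla f(v^*)^\top u-f(v^*+u)\ge0$. By Jensen's inequality,
$$
E_uD(u)=\sum_{i:\delta_i=1}E_u\ln\sum_jw_j(v^*,X_i)e^{z_j^\top u}\le nbr^2/2 .
$$
Thus $D(u)\le2nbr^2$ with probability at least $3/4$. Also $\nabla f(v^*)^\top u\ge0$ with probability at least $1/2$. Consequently $f\ge x-2nbr^2$ on a subset of $A+B_r$ of volume at least ${\rm vol}(B_r)/4$. Fubini's theorem completes the proof. □

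*Proof of Theorem 1* Let $b=20L^2(x+\ln n)/k$, and let $\mathcal E$ be the complement of the event in (4). Put
$$
C_2=32/c_2,\qquad c_*=\varepsilon/(4C_2),\qquad r^2=\varepsilon x/(8nb),\qquad R_l=2^l(C_2x/n)^{1/2}.
$$
Then $2r\le R_0\le1$ and $2nbr^2=\varepsilon x/4$. We have $b\le20L^2(1+x/k)\ln n$ and $x/k\ge C_*\ln\ln n$. So, if $C_*$ is large,
$$
(2R_l/r)^k=2^{lk}(32C_2b/\varepsilon)^{k/2}\le e^{lx+\varepsilon x/8}.
$$
Lemmas 2 and 1(i) give
$$
P\big(\max_{B_{R_0}}f\ge(1+3\varepsilon/4)x,\ \mathcal E\big)\le4e^{-x-3\varepsilon x/8}.
$$
For $R_l\le1$, apply Lemmas 2 and 1(ii) to the sphere of radius $R_l$, at the level $-4^{l+1}x=-c_2nR_l^2/8$. Points within distance $r$ of this sphere have norm at least $R_l/2$, so
$$
P\big(\max_{v\in V,\|v\|=R_l}f(v)\ge-4^{l+1}x,\ \mathcal E\big)\le12e^{lx+x/8-4^{l+1}x}\le12e^{-(l+2)x}.
$$
For large $C_*$, these probabilities and $P(\mathcal E^c)$ sum to at most $e^{-x}$.

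Suppose that none of these events occurs. If $\|v\|\le R_0$, the assertion follows from $c_*nR_0^2=\varepsilon x/4$. Otherwise take the largest $R_l\le\min(\|v\|,1)$. Concavity and $f(0)=0$ give $f(v)\le-c_2nR_l^2/8\le-n\min(\|v\|^2,1)/C_2$, which is enough. □

Apply Theorem 1 to each $\mathbb R^s$ with $|s|=k$, taking $x=k\ln(ep/k)+\varepsilon k\ln p$. The failure probabilities sum to at most $\sum_{k\ge1}p^{-\varepsilon k}$. After renaming $\varepsilon$, we obtain the following under A0 and A1. For every $\varepsilon\in(0,1)$ there is $c>0$ such that, w.h.p.,
$$
f(v)\le k\ln(p/k)+\varepsilon k\ln p-cn\min(\|v\|^2,1)\quad\text{for all }v\in\mathbb R^s,\ \ 1\le|s|=k\le\frac{cn}{\ln p}. \tag{5}
$$

*Proof of Theorem 2(i)* Put $\rho=a(\kappa-1)/(1-a)$, so that
$$
\kappa-1+\rho=\frac{\kappa-1}{1-a}=\frac\rho a .
$$
We have $\rho<1$, and $\rho<1/2$ in the case of A3.2. Take $\varepsilon$ so small that $\rho'=\rho+\varepsilon$ satisfies the same bound. Let $R=n^{\rho'}$ and $r=(\ln n)^{-2}$.

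*Step 1: anti-concentration.* Define $\sigma(v)=\|v\|$ in the case of A3.1, and $\sigma(v)=\{\sum_j\min(v_j^2,1)\}^{1/2}$ in the case of A3.2. In both cases $\sigma$ is continuous, symmetric and subadditive, and $\sigma(v)\le C\|v\|$. Moreover,
$$
Q(\beta)\le C/\sigma(\beta). \tag{6}
$$
This is immediate under A3.1. Under A3.2 we use the Kolmogorov–Rogozin inequality (Petrov 1995, Chap. 2). It states that, for independent $\xi_j$ and $0<\lambda_j\le1$,
$$
\sup_yP\Big(\sum_j\xi_j\in[y,y+1]\Big)\le C\Big[\sum_j\lambda_j^2\big\{1-\sup_yP(\xi_j\in[y,y+\lambda_j])\big\}\Big]^{-1/2}.
$$
Apply it to the nonzero block sums $z^\top\beta_B$, where $\beta_B$ is the restriction of $\beta$ to block $B$, with $\lambda_B=c_1\min(\|\beta_B\|,1)$. Each expression in braces is at least $2c_1$. Also $\min(\|\beta_B\|^2,1)\ge L^{-2}\sum_{j\in B}\min(\beta_j^2,1)$. This gives (6).

*Step 2: volume.* Consider all $s$ with $n/(\ln n)^2\le|s|=k\le an\pi_n+p_0$. For each $k$ there are $n^{k(\kappa-1+o(1))}$ of them. By (4) with $x=k\ln p$, the hypothesis of Lemma 2 holds w.h.p. for all these $\mathbb R^s$, with $b=C\ln n$. Let $\mathcal E$ be the intersection of this event with $\mathcal E_0$. Note that $2nbr^2=o(k)$.

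Let $A_s=\{v\in\mathbb R^s:\sigma(v)\le R,\ \|v\|\le n^3\}$. Under A3.1 this is the ball $B_R$.

Under A3.2, write $v\in A_s$ as $u+v'$, where $u$ is obtained by rounding each coordinate towards zero. The integer vector $u$ has at most $R^2$ nonzero entries, each of size $O(n^3)$, and $\|v'\|\le\sqrt LR$. Since $\rho'<1/2$, the number of possible $u$ is $e^{O(R^2\ln n)}=e^{o(k)}$. In both cases, therefore,
$$
{\rm vol}(A_s+B_r)/{\rm vol}(B_r)\le n^{k(\rho'+o(1))}. \tag{7}
$$

*Step 3: localization.* We show that, w.h.p., $f<0$ on $\mathbb R^s\setminus A_s$ for all these $s$. If not, concavity gives a point $v\in A_s$ with $f(v)\ge0$ and either $\|v\|=n^3$ or $\sigma(v)=R$.

The first possibility arises only under A3.2. There $v=u+v'$ with $\|u\|\ge n^3/2$. Since $R^2\ln p=o(n)$, (5) gives $f(u/\|u\|)\le-cn$. Concavity then gives $f(u)\le-cn^4$. On $\mathcal E$ we have $|f(v)-f(u)|\le2n(bkL)^{1/2}R=o(n^3)$, which contradicts $f(v)\ge0$.

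For the second possibility, apply Lemma 2 to $A_s\cap\{\sigma=R\}$ at level zero. Every $v$ within distance $r$ of this set has $\sigma(\beta_0+v)\ge R-C$. By (6), Lemma 1(iii) applies with $q=C/R$. By (7), the probability summed over all $s$ of size $k$ is at most
$$
n^{k(\kappa-1+\rho')-n\pi_n\rho'+o(n)}\le n^{-(1-a)\varepsilon n\pi_n+o(n)}.
$$
The sum over $k$ tends to zero.

*Step 4: the maximum.* Apply Lemmas 2 and 1(i) to $A_s$ at level $k(\kappa-1+\rho+2\varepsilon)\ln n$. By (7), the probability that this level is reached on $\mathcal E$ for some $s$ is at most $\sum_kn^{-k(\varepsilon-o(1))}\to0$.

Finally, $\Lambda_k\le\max_{|s|=k+p_0}\sup_{\mathbb R^s}f$, and $p_0=o(k)$. As $\varepsilon$ is arbitrarily small, (i) follows. □

For the lower bound we use the spread lemma of Alweiss et al. (2021) and Frankston et al. (2021), in the form given by Mossel et al. (2022, Theorem 1.2).

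> There is a universal constant $C_0$ with the following property. Let $\mathbf A$ be a random subset of a finite set, of size at most $k$, where $k\ge2$. Suppose that $P(S\subset\mathbf A)\le q^{|S|}$ for all $S$, where $q<1$. If each element is retained independently with a common probability of at least $C_0q\ln k$, then with probability at least $0.9$ the retained set contains a possible value of $\mathbf A$.

**Lemma 3** *Let $\Omega=(0,1)^n$, $k\ge2$ and $D\ge1$, and let $O\subset\Omega^k$ be open. Let $\nu$ be a finite measure on $O$ of mass at least $1/2$. Suppose that its marginal on each nonempty $J\subset\{1,\dots,k\}$ has Lebesgue density at most $D^{|J|}$. Then, for a universal $C$, among $\lceil CkD\ln k\rceil$ independent uniform points of $\Omega$ some $k$ form a tuple in $O$ with probability at least $1/2$.*

*Proof* Take a compact $O'\subset O$ with $\nu(O')\ge1/4$. Divide $\Omega$ into $m$ equal cubes, with $m$ so large that every product of $k$ cubes meeting $O'$ lies in $O$. Draw a tuple from $\nu$ conditioned on $O'$, and record the $k$ pairs $(l,\text{ cube containing the }l\text{th point})$. This random set satisfies the hypothesis of the spread lemma with $q=4D/m$.

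Allot to each $l$ an independent Poisson number of uniform points, with mean $\lambda=8C_0D\ln k$. The pairs are then occupied independently, each with probability $1-e^{-\lambda/m}\ge C_0q\ln k$ when $m$ is large. So a tuple in $O$ is found with probability at least $0.9$. More than $3k\lambda$ points are used with probability at most $1/3$. □

*Proof of Theorem 2(ii)* With $\rho$ as above, fix $0<\rho'<\rho$. Choose $0<\lambda<\kappa-1$ and $\epsilon\in(0,1)$ such that
$$
\rho'(1-a)/a<\lambda(1-\epsilon). \tag{8}
$$
Condition on the outcomes and the relevant features, and suppose that $\mathcal E_0$ holds. Let $\omega=n^{-\rho'}$. If individual $i$ is the $j$th failure, put $y_i=-j/N$ and $\omega_i=\omega$. If $i$ is censored, put $y_i=-3$ and $\omega_i=1/\ln n$.

Let $O$ be the open set of $n\times k$ matrices $G$ for which some $b\in\mathbb R^k$ satisfies
$$
|(Gb)_i-y_i|<\omega_i\ln n\quad\text{for all }i. \tag{9}
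$$
Suppose that $k$ noise columns form a matrix in $O$. Use the predictor $\eta=RGb$ with $R=1/(\omega\ln n)$. For every failure $i$,
$$
\sum_jY_j(X_i)e^{\eta_j-\eta_i}\le e^2\sum_{l\ge0}e^{-lR/N}+ne^{1-R}\le Cn/R .
$$
With (3), this gives $\Lambda_k\ge(\rho'-o(1))n\pi_n\ln n=(\rho'/a-o(1))k\ln n$. Since $\rho'$ can be arbitrarily close to $\rho$, it remains to find such columns w.h.p. We construct a measure to which Lemma 3 applies.

Let $G$ have i.i.d. entries from the noise law. Independently, let $b_1,\dots,b_k$ be i.i.d. uniform on $[k^{-1/2},2k^{-1/2}]$. Let $\varphi_i$ be the $N(0,\omega_i^2)$ density. Given $b$, let $q_{i,J}$ be the convolution of $\varphi_i$ with the law of $\sum_{l\notin J}b_lG_{il}$, and put $q_i=q_{i,\emptyset}$. Then
$$
\psi_b(G)=\prod_{i=1}^n\frac{\varphi_i(y_i-(Gb)_i)}{q_i(y_i)}
$$
is a probability density with respect to the law of $G$.

*Step 1: regular coefficients.* We show that, w.h.p., $b$ satisfies
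$$
q_i(y_i)\ge c,\qquad\sup_x|q_{i,J}'(x)|\le C\quad\text{for all }i\text{ and all }|J|\le(1-\epsilon)k. \tag{10}
$$
Let $\chi$ be the characteristic function of the noise law. Choose $u_0>0$ with $|\chi(u)|\le e^{-u^2/4}$ for $|u|\le2u_0$. For $|t|\le u_0\sqrt k$, we then have $\prod_{l\notin J}|\chi(tb_l)|\le e^{-\epsilon t^2/4}$.

Now let $|t|\ge u_0\sqrt k$. We have $1-|\chi(tb_l)|^2=E_\Delta\{1-\cos(tb_l\Delta)\}$, where $\Delta$ is the difference of two independent noise variables and $P(|\Delta|\ge1)>0$. Given $\Delta$ with $|\Delta|\ge1$, the variable $tb_l\Delta$ is uniform on an interval of length at least $u_0$. So $1-\cos(tb_l\Delta)$ is below a suitably small constant with probability at most $\epsilon/8$. By Markov's inequality, $|\chi(tb_l)|\le1-c$ with probability at least $1-\epsilon/4$.

Apply Hoeffding's inequality and a union bound over the integers $t$ with $u_0\sqrt k\le|t|\le n^2$. W.h.p., for each such $t$, the bound $|\chi(tb_l)|\le1-c$ fails for at most $\epsilon k/2$ indices $l$. Since $t\mapsto\chi(tb_l)$ is $2k^{-1/2}$-Lipschitz, it follows that $\prod_{l\notin J}|\chi(tb_l)|\le e^{-ck}$ for all real $t$ in this range and all $J$ in (10). For $|t|>n^2$, the Gaussian factor in the Fourier transform $\widehat q_{i,J}$ is at most $e^{-t^2/(2n^2)}$.

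Thus $\int_{|t|\ge u_0\sqrt k}(1+|t|)|\widehat q_{i,J}(t)|\,dt\to0$ uniformly. Fourier inversion gives the derivative bound. Together with the central limit theorem and dominated convergence, it also shows that $q_i$ differs uniformly by $o(1)$ from the $N(0,|b|^2)$ density. Since $1\le|b|\le2$ and $|y_i|\le3$, (10) follows.

Call $b$ regular if (10) holds. For regular $b$, (9) fails under $\psi_b$ with probability at most $Cn^2e^{-(\ln n)^2/2}\to0$.

*Step 2: marginals with $1\le|J|\le(1-\epsilon)k$.* Fix a regular $b$. Under $\psi_b$, the columns in $J$ have density $\psi_{b,J}=\prod_ir_i$, where
$$
r_i=q_{i,J}(y_i-S_i)/q_i(y_i),\qquad S_i=\sum_{l\in J}b_lG_{il}.
$$
Under the original law, the $r_i$ are independent with mean one. Each is a $C$-Lipschitz function of $S_i$, whose sub-Gaussian norm is $O((|J|/k)^{1/2})$. With $m=1+2/\lambda$, we get $Er_i^m\le Ee^{m(r_i-1)}\le e^{C|J|/k}$. Hence $E\psi_{b,J}^m\le C^{|J|}$.

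Under $\psi_b$, the event $\psi_{b,J}>n^{\lambda|J|}$ therefore has probability at most $n^{-2|J|}E\psi_{b,J}^m\le(C/n^2)^{|J|}$. The sum over these $J$ tends to zero.

*Step 3: the full density.* Let $G_F$ and $y_F$ consist of the rows of the failures. Let $d_l$ be the distance from the $l$th column of $G_F$ to the span of the preceding columns. A vector in $\mathbb R^N$ with independent standardized sub-Gaussian coordinates has distance $d$ from a fixed subspace of codimension $m'$ satisfying $P(|d-\sqrt{m'}|>t)\le2e^{-ct^2}$ (Rudelson and Vershynin 2013). Since $N-k\ge cn$, it follows that $P(d_l<c\sqrt n\mid\text{preceding columns})\le2e^{-cn}$.

Let $\mathcal G$ be the event that at most $\sqrt n$ of the $d_l$ are below $c\sqrt n$. Then $P(\mathcal G^c)\le2^k(2e^{-cn})^{\sqrt n}$. For regular $b$ we have $\psi_b\le e^{O(n\ln n)}$, so $\mathcal G$ also holds w.h.p. under $\psi_b$.

Gram–Schmidt orthogonalization gives $|G_Fb-y_F|^2\ge\sum_{l:d_l>0}(d_lb_l+t_l)^2$, where $t_l$ does not depend on $b_1,\dots,b_l$. Integrating over $b_1,b_2,\dots$ in turn gives, on $\mathcal G$,
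$$
E_b\{\psi_b(G);\,b\text{ regular}\}\le(C\ln n)^n\omega^{-N}\prod_l\min\Big(1,\frac{\sqrt{2\pi k}\,\omega}{d_l}\Big)\le\omega^{-(N-k)}e^{o(n\ln n)}\le n^{\lambda(1-\epsilon)k}.
$$
The last inequality uses (8).

*Step 4: conclusion.* Draw $b$, and then draw $G$ from $\psi_b$. Let $\nu$ be the law of $G$ restricted to the event that $b$ is regular, that (9) and $\mathcal G$ hold, and that $\psi_{b,J}\le n^{\lambda|J|}$ for all $J$ in Step 2. This measure is carried by $O$, and its mass tends to one. Its marginal on $J$ has density at most $n^{\lambda|J|}$. This follows from Step 2 for $|J|\le(1-\epsilon)k$, and from the bound on the full density for larger $J$.

Represent the noise entries as quantile transforms of uniform variables, and lift $\nu$ by keeping the same density. A quantile function is continuous outside a countable set, so the lifted measure is carried by the interior of the preimage of $O$. Lemma 3 applies with $D=n^\lambda$. Hence a group of $n^{1+\lambda+o(1)}$ noise columns contains a matrix in $O$ with probability at least $1/2$. Since $1+\lambda<\kappa$, A4 supplies a diverging number of independent groups. □

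One more lemma is needed to handle a diverging $p_0$. Let
$$
\mathcal T=\{s\supset s_0:|s\setminus s_0|\ln p\le p_0\ln n\},\qquad
S_l(u,v,t)=\frac1n\sum_iY_i(t)e^{z_i^\top(\beta_0+u)}(z_i^\top v)^l .
$$
The family $\mathcal T$ contains $s_0$ and has at most $2n^{p_0}$ members, each of size at most $2p_0$. Theorem 1 with $x=2p_0\ln n$ shows that, w.h.p.,
$$
f(v)\le4p_0\ln n-cn\min(\|v\|^2,1)\quad\text{for all }v\in\mathbb R^s,\ s\in\mathcal T. \tag{11}
$$

**Lemma 4** *Assume A0 and A1, and let $r_n$ be any fixed positive multiple of $(p_0\ln n/n)^{1/2}$. W.h.p., uniformly over $s\in\mathcal T$, $t\in[0,1]$, $l\le2$, and $u,v,v'\in\mathbb R^s$ with $\|u\|\le r_n$ and $\|v\|=\|v'\|=1$,*
$$
\max_i|z_i^\top u|=o(1),\qquad|S_l(u,v,t)-\mu_l(v,t)|\le n^{o(1)}r_n,\qquad|v^\top\{n^{-1}\nabla^2f(u)+\mathcal I\}v'|\le n^{o(1)}r_n .
$$

*Proof* By (4), $\max_i|z_i^\top u|=O(p_0\ln n/\sqrt n)=o(1)$.

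Take a $1/4$-net of the unit sphere of each $\mathbb R^s$, and put $y=5p_0\ln n$. The nets contain at most $2(81n)^{p_0}$ points in all. We may therefore exclude $O(n)$ events of probability $O(e^{-y})$ for each point. A bound for a seminorm or a quadratic form extends from the net to the sphere at the cost of a factor two.

First let $u=0$. On $\mathcal E_0$ we may insert $I(|z_i^\top\beta_0|\le\tau_n)$ in the summands of $S_l$. This changes their means by $o(1/n)$ and makes their sub-exponential norms $O(e^{\tau_n})$. Choose $O(n)$ points $t_j$ with $P(t_{j-1}<X<t_j)\le1/n$, and bracket $Y(t)$ between $I(X\ge t_j)$ and $I(X>t_{j-1})$. Treat the positive and negative parts of the summands separately. By the Cauchy–Schwarz inequality, the means of the two brackets differ by $O(n^{-1/2})$. Bernstein's inequality bounds their deviations by $Ce^{\tau_n}(y/n)^{1/2}$. This proves the second assertion for $u=0$.

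Next, for a net point $v$, let $\xi_i=(z_i^\top v)^2I\{(z_i^\top v)^2>2L^2\ln n\}$. By A1.1, $Ee^{\xi_i/(2L^2)}\le1+2/n$, so $P(\sum_i\xi_i>2L^2y)\le e^{2-y}$. Since $y\le\sqrt n$, it follows that
$$
\Big(\frac1n\sum_i|z_i^\top v|^3\Big)^{1/3}\le C(\ln n)^{1/2}\|v\|\quad\text{for all }v\in\mathbb R^s .
$$
Hölder's inequality now gives
$$
|S_l(u,v,t)-S_l(0,v,t)|\le\frac{2e^{\tau_n}}n\sum_i|z_i^\top u||z_i^\top v|^l\le n^{o(1)}r_n .
$$

Finally, $-v^\top\nabla^2f(u)v=\sum_i\delta_i\{S_2/S_0-(S_1/S_0)^2\}(u,v,X_i)$. Since $\mu_0\ge c$, replacing $S_l$ by $\mu_l$ changes each term by at most $n^{o(1)}r_n$. The resulting terms are bounded i.i.d. quadratic forms in $v$ with mean $v^\top\mathcal Iv$. Hoeffding's inequality on the nets, followed by polarization, proves the last assertion. □

*Proof of Theorem 3(i)* Put ${\rm pen}(k)=\frac k2\ln n+\gamma\ln\binom pk$ and $\phi(k)=\frac12\ln n+\gamma\ln(p/k)$. Then ${\rm pen}(k)\ge k\phi(k)$ and
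$$
{\rm pen}(k+1)-{\rm pen}(k)=\tfrac12\ln n+\gamma\ln\frac{p-k}{k+1}\le(1+\gamma)\ln p. \tag{12}
$$
Since $\gamma>\gamma_1$, there is $\eta\in(0,1)$ such that, for large $n$,
$$
\phi(p_0)\ge(1+2\eta)\ln p,\qquad\phi(k)\ge\ln(p/k)+2\eta\ln p\quad(1\le k\le n). \tag{13}
$$
The first inequality restates $\gamma>\gamma_1$. For the second, note that $\phi(k)-\ln(p/k)$ is at least $\phi(p_0)-\ln p$ if $\gamma\le1$, and at least $(\gamma-1)\ln(p/n)$ if $\gamma>1$. Let $M_0=(3+\gamma)/\eta$.

(1) *Models of size $k>M_0p_0$.* Since $\ell_n^*(s_0)\ge\ell_n(\beta_0)$, it suffices to show that $\Lambda_k<{\rm pen}(k)-{\rm pen}(p_0)$.

If $k+p_0\le cn/\ln p$, then (5) with $\varepsilon=\eta$ and (13) give
$$
\Lambda_k\le{\rm pen}(k)-\eta k\ln p+2p_0\ln p.
$$
This is enough, by (12) and the choice of $M_0$. It covers all $k\le K$ in case (a).

In cases (b) and (c), the remaining $k$ exceed $n/(\ln n)^2$. Uniformly for $n/(\ln n)^2\le k\le n$,
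$$
{\rm pen}(k)=\{\tfrac12+\gamma(\kappa-1)+o(1)\}k\ln n, \tag{14}
$$
and ${\rm pen}(p_0)=o(k\ln n)$. For $a<1/\kappa$, the inequality $\gamma>\gamma_2(a)$ is equivalent to $\frac12+\gamma(\kappa-1)>(\kappa-1)/(1-a)$. If $\alpha<1/\kappa$, Theorem 2(i) with $a$ slightly larger than $\alpha$ therefore covers the remaining $k$.

If $\alpha\ge1/\kappa$, we are in case (b) and $\frac12+\gamma(\kappa-1)>\kappa$. Choose $a<1/\kappa$ with $a\{\frac12+\gamma(\kappa-1)\}>1$. Theorem 2(i) covers $k\le an\pi_n$. For larger $k$ we have $\Lambda_k\le-\ell_n(\beta_0)$ and ${\rm pen}(k)\ge\min\{{\rm pen}(\lfloor an\pi_n\rfloor),\frac p4\ln n\}$. By (3) and (14), the penalty exceeds $\Lambda_k$ by at least $cn\ln n$.

(2) *Models $s\ne s_0$ with $|s|\le M_0p_0$.* Put $m=|s\setminus s_0|$, $d=|s_0\setminus s|$ and $j=m+d$. Adding $m$ features and then deleting $d$, we get from (12) and (13)
$$
{\rm pen}(|s|)-{\rm pen}(p_0)\ge\Gamma_s:=\{(1+\eta)m-(1+\gamma)d\}\ln p .
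$$
If $j\ln p>p_0\ln n$, let $W_s=\mathbb R^{s\cup s_0}$. Otherwise, let $W_s$ be the $\mathcal I$-orthogonal complement of $\mathbb R^{s\cap s_0}$ in $\mathbb R^{s\cup s_0}$. In both cases $\dim W_s\le2j\ln p/\ln n$. Also $j\ln p=o(n)$, and at most $p^j$ models have a given $j$. Theorem 1 with $\varepsilon=\eta/8$ and $x=(1+\eta/8)j\ln p$ shows that, w.h.p., for all these $s$,
$$
f(v)\le(1+\eta/3)j\ln p-c_*n\min(\|v\|^2,1)\quad\text{for all }v\in W_s. \tag{15}
$$

Suppose that ${\rm EBIC}_\gamma(s)\le{\rm EBIC}_\gamma(s_0)$. Then some $\beta\in\mathbb R^s$ has $\ell_n(\beta)\ge\ell_n^*(s_0)+\Gamma_s-1$. We claim that there is $v\in W_s$ with
$$
\beta_0+v\in\mathbb R^s,\qquad f(v)\ge\Gamma_s-1-\sqrt n\min(\|v\|,1). \tag{16}
$$
If $j\ln p>p_0\ln n$, take $v=\beta-\beta_0$.

Otherwise $s\cup s_0\in\mathcal T$ and $\Gamma_s\ge-(1+\gamma)p_0\ln n$. By (11), $\|\beta-\beta_0\|^2\le Cp_0\ln n/n$. Write $\beta-\beta_0=u+v$ with $u\in\mathbb R^{s\cap s_0}$ and $v\in W_s$. Then $\beta_0+v=\beta-u\in\mathbb R^s$. By (2), $\|u\|+\|v\|\le r_n$ for a suitable choice of $r_n$ in Lemma 4. Since $u^\top\mathcal Iv=0$ and $\theta<1/2$, that lemma gives
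$$
|f(u+v)-f(u)-f(v)|=\Big|\int_0^1\!\!\int_0^1u^\top\nabla^2f(xu+yv)\,v\,dx\,dy\Big|\le n^{1+o(1)}r_n^2\|v\|\le\sqrt n\|v\| .
$$
Moreover, $f(u+v)-f(u)\ge\Gamma_s-1$, because $\beta_0+u\in\mathbb R^{s_0}$. This proves (16).

Put $\xi=\sqrt n\min(\|v\|,1)$. Combining (15) and (16), and using $\xi\le c_*\xi^2/2+1/(2c_*)$, we obtain for large $n$
$$
c_*\xi^2/2\le\{(3+\gamma)d-\eta m/2\}\ln p .
$$
This is impossible if $d=0$. If $d\ge1$, take $M>\max\{M_0,\,2(3+\gamma)/c_*\}$. Then A2($M$) and A0 give $\xi^2\ge Md\ln p$, which is again a contradiction. □

*Proof of Theorem 3(ii)* (1) *The case $\gamma<\gamma_1$.* By (12), adding one feature to $s_0$ increases ${\rm pen}$ by at most $(1-2\varepsilon)\ln p$, for some $\varepsilon>0$. We show that some noise feature increases $\ell_n^*$ by more.

By (11), w.h.p. $f$ attains its maximum over $\mathbb R^{s_0}$ at a point $\hat u$ with $\|\hat u\|\le r_n$. Put
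$$
\hat A_i=\sum_{l:\delta_l=1}w_i(\hat u,X_l),\qquad\hat e_i=\delta_i-\hat A_i,
$$
so that $\sum_i\hat A_i=N$. The bounded monotone process $n^{-1}\sum_l\delta_lI(X_l\le t)/\mu_0(X_l)$ has mean $H_0(t)$, and by bracketing it is uniformly within $o_p(1)$ of this mean. Lemma 4 therefore gives $\hat A_i=e^{z_i^\top\beta_0}\{H_0(X_i)+o_p(1)\}$, uniformly in $i$.

The martingale residual $\delta-e^{z^\top\beta_0}H_0(X)$ has second moment $\pi_n$ and bounded fourth moment. Hence, w.h.p.,
$$
|\hat e|^2=(1+o(1))N,\qquad\max_i(\hat A_i+|\hat e_i|)\le n^{o(1)} .
$$
Condition on the outcomes and the relevant features. Since $\ln y\le y-1$, adding a noise column $g\in\mathbb R^n$ with coefficient $x$ increases the log partial likelihood by at least
$$
x\,g^\top\hat e-\sum_i\hat A_i(e^{xg_i}-1-xg_i). \tag{17}
$$
Take $\lambda=\{2(1-\varepsilon)\ln p\}^{1/2}$ and $x=\lambda/|\hat e|$. W.h.p. every noise column satisfies $\max_i|g_i|\le C(\ln n)^{1/2}$ and, by Bernstein's inequality, $\sum_i\hat A_ig_i^2=(1+o(1))N$. The sum in (17) is then $(1+o(1))\lambda^2/2$.

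Let $\xi=g^\top\hat e/|\hat e|$. Its weights are at most $n^{-1/2+o(1)}$, so a Taylor expansion gives $\ln Ee^{\lambda\xi}=\lambda^2/2+o(1)$. Under the law tilted by $e^{\lambda\xi}$, the variable $\xi$ has mean $\lambda+o(1)$ and variance $1+o(1)$. Chebyshev's inequality under that law gives
$$
P(|\xi-\lambda|\le2)\ge\tfrac12e^{-\lambda^2/2-2\lambda}=p^{-1+\varepsilon+o(1)} .
$$
By A4, w.h.p. some noise column has $\xi\ge\lambda-2$. For this column, (17) is at least $(1-\varepsilon-o(1))\ln p$, as required.

(2) *The case $\gamma_1\le\gamma<\gamma_2(\alpha)$.* Since $\gamma_2(0)<\gamma_1$, we have $\alpha>0$. Choose $0<a<\min(\alpha,1/\kappa)$ with $\gamma<\gamma_2(a)$, and let $k=\lfloor an\pi_n\rfloor\le K$. By Theorem 2(ii) and (14), w.h.p. some $s$ of size $k$ satisfies
$$
\ell_n^*(s)-\ell_n(\beta_0)-{\rm pen}(k)\ge cn\ln n .
$$
By (11), $\ell_n^*(s_0)-\ell_n(\beta_0)\le4p_0\ln n$. Hence ${\rm EBIC}_\gamma(s)<{\rm EBIC}_\gamma(s_0)$. □
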